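\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Time-Invariant Local Gossip Rules Need $N^{\Theta(1/\epsilon)}$ Rounds to Find the Worst-Off Agent on Every Large Bounded-Degree Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decentralised Q-learning algorithm of Keval and Borkar, each agent adjusts its row of a gossip matrix so that weight flows to the agent whose cost most exceeds its bound. They ask how fast the algorithm converges and what could replace their Metropolis-Hastings and Multiplicative Weights rules. We study these questions for the synchronous gossip iteration, with the excess costs held fixed. On every connected graph of bounded degree, for a large number $N$ of agents and small $\epsilon$, every time-invariant rule that looks a bounded distance needs $N^{\Omega(1/\epsilon)}$ rounds in the worst case before the weighted excess stays within $\epsilon$ of the largest one. The rule may be non-reversible, discontinuous and tailored to the graph. Lazy Metropolis-Hastings needs at most $N^{5/\epsilon}$ rounds, so its exponent is optimal up to a factor depending on the degree and the viewing distance. We also construct a rule that improves this exponent by any prescribed constant factor on suitable bounded-degree graphs.
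\end{abstract}

\section{Introduction}
Keval and Borkar \cite{KB} consider a multi-agent Markov decision process (MMDP) in which each agent must keep its average cost below its own bound. Their agents run Q-learning on a weighted sum of all the costs, aiming at the policy that minimises the largest excess of a cost over its bound. No agent computes the weights. They arise as the stationary distribution of a gossip matrix, each row of which is set from the excesses in one neighbourhood. The conclusion of \cite{KB} asks for convergence rates, for speed-ups and for other ways of setting the rows. This paper determines how much a different rule for the rows can gain.

\subsection{Locality}
A designer who saw all the excesses could point every row towards the worst-off agent and obtain a fast chain. The difficulty is that two distant agents must be ranked although no row depends on both. Metropolis-Hastings ranks them by making the weight of each agent exponential in its excess, and so every local maximum becomes a deep trap. A general rule has many other options. It can circulate weight around cycles, use parallel routes as memory, or spread the digits of an excess over several transition probabilities. A lower bound has to cover all of these.

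\subsection{Speed}
We fix the excesses in $[0,1]$ and run the gossip iteration of \cite{KB} synchronously. The \emph{settling time} is the round after which the weighted excess stays within $\epsilon$ of the largest excess, whatever the excesses are. A rule has \emph{radius} $r$ if each row is a time-invariant function of the excesses within distance $r$. We prove the following for sufficiently small $\epsilon$.
\begin{itemize}
\item \textbf{Bounded degree} (Theorem \ref{thm:main}). Fix $r\ge1$ and a degree bound. On every sufficiently large connected graph obeying this bound, the best settling time is $N^{\Theta(1/\epsilon)}$, and lazy Metropolis-Hastings attains it. No relation between $N$ and $\epsilon$ is required.
\item \textbf{Large radius} (Theorem \ref{thm:ring}). On a ring with $N/r$ larger than an absolute constant, the best settling time is $(N/r)^{\Theta(1/\epsilon)}$, up to a factor $O(N^2/\epsilon^2)$. Thus letting each agent see $N^{0.99}$ others does not change the order of the exponent.
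\item \textbf{A faster rule} (Theorem \ref{thm:fast}). On a ring of cliques of size $d$, a rule of radius one settles in $O\big((N/\epsilon)^3N^{8/(d\epsilon)}\big)$ rounds. Metropolis-Hastings needs at least $\sqrt\epsilon\,(N-1)^{1/(16\epsilon)}$ rounds there, at every temperature. So the constant in the first result must depend on the degree.
\end{itemize}
These results concern the mechanism that produces the weights. They are not lower bounds for arbitrary decentralised algorithms; Section \ref{sec:concl} describes what lies outside the model.

\section{Overview of Related Lower Bounds}
We know of no published bound on the convergence time that holds for all local rules. The closest work falls into four groups.
\begin{itemize}
\item \textbf{Metropolis chains and annealing.} The low-temperature behaviour of the Metropolis chain is governed by the depths of its traps \cite{Hajek,HS}. Superpolynomial lower bounds are known for particular optimisation problems \cite{Sasaki,Jerrum}, and Chen, Mikulincer, Reichman and Wein \cite{CMRW} allow adaptive temperatures. These works fix the form of the rule. In our setting the rule is arbitrary and is chosen after the graph.
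\item \textbf{Non-reversible chains.} Lifting can speed up convergence to a given distribution, within limits set by conductance \cite{CLP,DHN}. Monmarch\'e \cite{Mon} shows that in one dimension a particular non-reversible annealing process is still governed by the critical depth. Here the rule chooses its own stationary distribution and flows, so there is no given conductance to bound.
\item \textbf{Soft-max functions.} Epasto, Mahdian, Mirrokni and Zampetakis \cite{EMMZ} use the same notion of accuracy. They show that an $\epsilon$-accurate weighting of $N$ values has Lipschitz constant $\Omega(\log N/\epsilon)$ in R\'enyi divergence, which exponential weights attain. This does not force any weight to be exponentially small: mixing the exact maximiser with the uniform distribution keeps every weight at least $\epsilon/N$. We show that under locality the same quantity $\log N/\epsilon$ governs the logarithm of the running time.
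\item \textbf{Markov networks as classifiers.} Floyd, Dinner, Murugan and Vaikuntanathan \cite{FDMV} use the matrix-tree theorem to limit what a steady state can compute when each input drives a few edges. We start from the same kind of expansion. Their inputs enter the rates in a prescribed exponential form, whereas ours may be encoded arbitrarily.
\end{itemize}

\section{Problem Statement}
The agents are the vertices $[N]$ of a connected undirected graph $G$, with $N\ge2$. Let $\mathscr N_r(i)$ be the set of vertices within distance $r$ of $i$, including $i$. In \cite{KB}, agent $i$ has a bound $\beta^i$ and a running estimate $z^i$ of its average cost. We call $V_i=z^i-\beta^i$ its \emph{excess} and write $V^*=\max_iV_i$. Throughout, $0<\epsilon\le1$ and logarithms are natural.

\medskip\noindent
\textbf{Assumption 1}: The vector $V$ is fixed while the gossip runs, and it can be any point of $[0,1]^N$. Every agent updates in every round.

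\smallskip\noindent
\textbf{Assumption 2}: The gossip matrix is a stochastic matrix $P=P_V$, with $P(i,j)=0$ for $j\notin\mathscr N_1(i)$. Row $i$ depends on $V$ only through its restriction to $\mathscr N_r(i)$.

\medskip
We call the map $V\mapsto P_V$ a \emph{rule of radius $r$}. It may depend in any way on $G$, on $\epsilon$ and on the identities of the agents. We do not require continuity, reversibility or irreducibility.

For one state-action pair, let $c\in\mathbb R^N$ be the vector of per-stage costs. The gossip iteration of \cite{KB}, with the step size used there, is
$$y_{n+1}=Py_n+\tfrac1n(c-y_n).$$
Starting from $y_1=0$, we have $y_n=W_nc$, where
\begin{equation}\label{eq:W}
W_1=0,\qquad W_{n+1}=\big(P-\tfrac1nI\big)W_n+\tfrac1nI.
\end{equation}
Row $o$ of $W_n$ holds the weights used by agent $o$ in round $n$. Note that $W_2=I$ and that $W_n\one=\one$ for $n\ge2$. The \emph{settling time of agent $o$} is
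\begin{equation}\label{eq:tau}
\tau_o=\inf\big\{H\in\{2,3,\dots\}:\ (W_nV)_o\ge V^*-\epsilon\ \text{ for all }n\ge H\text{ and all }V\in[0,1]^N\big\}.
\end{equation}
The settling time of the rule is $\tau=\max_o\tau_o$. The problem is to find how small $\tau$ can be.

\begin{remark}\normalfont
Some schemes keep a private state. Suppose that each agent's row is a function of a state in a compact convex subset of a Euclidean space. Suppose also that the state is updated by a time-invariant map, continuous in the state, that uses only the excesses within distance $r$. Brouwer's theorem gives a fixed point for each local view, and the scheme started from these fixed points is a rule of radius $r$. Our lower bounds therefore apply to such schemes under worst-case initialisation. This includes the Multiplicative Weights scheme of \cite{KB}, which is treated as equilibrated in the analysis there.
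\end{remark}

\section{Preliminaries}
This section relates \eqref{eq:tau} to the control problem and collects the standard tools that we need.

\subsection{Accuracy of the Weights}
For a joint stationary policy $\pi$, let $e(\pi)\in\mathbb R^N$ be the vector of average costs minus bounds. Put $v^*=\inf_\pi\max_ie_i(\pi)$. Call $\pi$ a \emph{best response} to $w$ if it minimises $\langle w,e(\cdot)\rangle$. The Q-learning layer of \cite{KB} is meant to compute a best response. The next lemma shows that the inequality in \eqref{eq:tau} is exactly what guarantees that a best response is near-optimal.

\begin{lemma}\label{lem:link}
Let $V,w\in\mathbb R^N$ with $\sum_iw_i=1$.
\begin{enumerate}
\item[(a)] If $w\ge0$ and $\langle w,V\rangle\ge V^*-\epsilon$, then $V^*\le v^*+\epsilon$ in every MMDP in which $V$ is the excess vector of a best response to $w$.
\item[(b)] If $\langle w,V\rangle<V^*-\epsilon$, then there is an MMDP in which $V$ is the excess vector of a best response to $w$ and $V^*>v^*+\epsilon$. It has two states and two actions per agent, and it is irreducible under every stationary policy.
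\end{enumerate}
\end{lemma}
\begin{proof}
For (a), every policy $\pi'$ satisfies $V^*-\epsilon\le\langle w,V\rangle\le\langle w,e(\pi')\rangle\le\max_ie_i(\pi')$.

For (b), choose $v$ with $\langle w,V\rangle<v<V^*-\epsilon$. Let states and actions be bits, and let the next state equal the XOR of the actions with probability $3/4$. The long-run fraction $q$ of time in state $1$ lies in $[1/4,3/4]$, and constant policies attain both ends. Take $\beta=0$. Choose costs depending only on the state so that $(1-q)c^i(0)+qc^i(1)$ equals $V_i$ at $q=1/4$ and $v$ at $q=3/4$. The weighted excess is increasing in $q$, so best responses have excess vector $V$. On the other hand $v^*\le v$.
\end{proof}

Raising every bound by $v$ in (b) gives a satisfiable instance in which the best response misses a bound by more than $\epsilon$. A rule that uses only differences of excesses, as Metropolis-Hastings does, behaves identically on the two instances.

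\subsection{The Forest Formula}
Consider a finite Markov chain with transition matrix $Q$ in which an absorbing state can be reached from every state. Let $\Omega$ be the set of non-absorbing states. A \emph{forest} is a map $F$ from $\Omega$ to the state space with no cycles and no fixed points. Iterating $F$ from any $o\in\Omega$ leads to an absorbing state. The forest formula \cite[Chapter 6, Lemma 3.3]{FW} states that
\begin{equation}\label{eq:forest}
\PP_o(\text{absorption at }a)=\frac{\sum_{F\text{ leading from }o\text{ to }a}\ \prod_{i\in\Omega}Q(i,F(i))}{\sum_F\prod_{i\in\Omega}Q(i,F(i))}.
\end{equation}

\subsection{Gibbs Weights and the Metropolis-Hastings Scheme}
Let $\mu(i)\propto a_ie^{V_i/T}$ be a probability vector, where $T>0$ and all $a_i\ge1$. Then $\sum_i\mu(i)e^{(V^*-V_i)/T}\le\sum_ia_i$, and Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
\langle\mu,V\rangle\ge V^*-T\log\sum_ia_i.
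\end{equation}
The Metropolis-Hastings rule \cite{Met,Has}, in the form used in \cite{KB}, moves from $i$ to each neighbour $j$ with probability
$$P(i,j)=\frac1{\deg(i)}\,e^{-(V_i-V_j)^+/T}$$
and otherwise stays at $i$. It has radius one and is reversible with respect to $\mu(i)\propto\deg(i)e^{V_i/T}$. Its \emph{lazy} version is $(I+P)/2$.

\section{Intuition behind the Lower Bound}
Give nonzero excesses only to $m$ well-separated agents, called sites. By \eqref{eq:forest}, the weight that reaches a site is the probability that a random forest selects it. The excess of a site affects the probability of a forest only through the shape of the forest near that site, and there are boundedly many such shapes. A fast rule cannot make use of extremely small transition probabilities. We therefore want to show that some site must favour one shape over another by an enormous factor.

It is not enough to observe that different excesses must produce different factors, because several factors of moderate size can encode many values. We use the competition among all the sites. Draw the excesses and the forest together, in such a way that the excesses are independent given the forest. Now admit a new, higher value, so rarely that each site has only a small chance of holding it, whatever the forest is. In particular the selected site rarely holds it. But an accurate rule usually selects a site holding the highest value present. Hence the new value is rarely present \emph{anywhere}, although $m$ sites could each have taken it.

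So the shapes favoured by a new value are used by very few sites. We can then multiply the weights of such shapes by a power of $m$ at half of the sites, while the normalising constant grows comparatively little. Repeating this as the values rise produces the factor $m^{\Omega(1/\epsilon)}$.

Drawing an instance together with a solution is the planting device of random constraint satisfaction \cite{AC}. Sums over spanning trees also serve as potential functions in games where players choose rows of a stochastic matrix \cite{CQS}.

\section{The Lower Bound}
We first prove an inequality in which no graph appears, and then reduce gossip to it.

\subsection{Definitions}
A \emph{selection system} with $m$ sites, $D$ types, levels $0,\dots,\ell$ and range $B\ge1$ consists of:
\begin{itemize}
\item a finite nonempty set $\mathcal F$, in which each $F$ has a weight $b(F)>0$, a \emph{winner} $\rho(F)\in[m]$ and a \emph{type} $t_u(F)\in[D]$ at each site $u\in[m]$;
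\item a vector $\lambda_u^j\in[1/B,1]^D$ for each site $u$ and level $j$.
\end{itemize}
An input $x\in\{0,\dots,\ell\}^m$ defines the distribution
$$\PP_x(F)\ \propto\ b(F)\prod_{u=1}^m\lambda_u^{x_u}(t_u(F)).$$
The system is \emph{correct} if $\PP_x\big(x_{\rho(F)}=\max_ux_u\big)\ge1/2$ for every $x$.

For a tuple $\Lambda=(\Lambda_1,\dots,\Lambda_m)$ of positive vectors in $\mathbb R^D$, put
$$Z(\Lambda)=\sum_Fb(F)\prod_u\Lambda_u(t_u(F)),\qquad
\Phi(\Lambda)=\frac1D\sum_{u=1}^m\sum_{t=1}^D\log\Lambda_u(t)-\log Z(\Lambda).$$
Let $\E_\Lambda$ denote expectation when $F$ is drawn in proportion to its term in $Z(\Lambda)$. We abbreviate $t_u(F)$ to $t_u$. We say that $\Lambda$ has \emph{height at most $y$} if each $\Lambda_u$ is a nonzero, nonnegative linear combination of $\lambda_u^0,\dots,\lambda_u^y$. Inequalities and ratios of vectors are taken coordinatewise.

\subsection{Technical Results on Selection Systems}
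Both lemmas below concern a fixed correct system. The point of the first is that its bound does not grow with $m$.

\begin{lemma}\label{lem:rare}
Let $\Lambda$ have height at most $y$, and let $z>y$ be a level. For each $u$, let $\xi_u$ be a nonnegative multiple of $\lambda_u^z$ with $\xi_u\le\Lambda_u$. Then
$$\E_\Lambda\sum_{u=1}^m\frac{\xi_u(t_u)}{\Lambda_u(t_u)}\le2.$$
\end{lemma}
\begin{proof}
Let $0<\kappa<1/2$ and $\Lambda'=\Lambda+\kappa\xi$. Write $\Lambda_u=\sum_{j\le y}a_u(j)\lambda_u^j$ and $\kappa\xi_u=a_u(z)\lambda_u^z$ with nonnegative coefficients, and put $a_u(j)=0$ at the remaining levels. Draw a pair $(x,F)$ with probability
$$\frac{b(F)}{Z(\Lambda')}\prod_ua_u(x_u)\,\lambda_u^{x_u}(t_u(F)).$$
Let $\mathcal E$ be the event that $x_u=z$ for some $u$. Summing over the complement gives $\PP(\mathcal E)=1-Z(\Lambda)/Z(\Lambda')$.

Given $x$, the law of $F$ is $\PP_x$. On $\mathcal E$ the largest level is $z$, so correctness gives
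$$\PP(x_{\rho(F)}=z)\ge\tfrac12\PP(\mathcal E).$$
Given $F$, site $u$ has level $z$ with probability $\kappa\xi_u(t_u)/\Lambda'_u(t_u)\le\kappa$. The winner is determined by $F$, so $\PP(x_{\rho(F)}=z)\le\kappa$. Hence $\PP(\mathcal E)\le2\kappa$, and
$$\frac1{1-2\kappa}\ \ge\ \frac{Z(\Lambda')}{Z(\Lambda)}
=\E_\Lambda\prod_u\Big(1+\kappa\frac{\xi_u(t_u)}{\Lambda_u(t_u)}\Big)
\ \ge\ 1+\kappa\,\E_\Lambda\sum_u\frac{\xi_u(t_u)}{\Lambda_u(t_u)}.$$
Subtract $1$, divide by $\kappa$ and let $\kappa\to0$.
\end{proof}

Lemma \ref{lem:rare} controls small changes of $\Lambda$. A large change could shift the distribution of $F$ towards types that were previously unused. We avoid this by substantially enlarging only those types that a still higher level also favours. Lemma \ref{lem:rare} then shows that they remain rare after the change.

\begin{lemma}\label{lem:step}
Let $K\ge1$ and $m\ge2^{10}D^3K^2$. If $\Lambda$ has height at most $y\le\ell-2D$, then some $\Lambda^+$ of height at most $y+2D$ satisfies
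$$\Phi(\Lambda^+)\ge\Phi(\Lambda)+\frac m{4D}\log(1+K).$$
\end{lemma}
\begin{proof}
Let $J=\{y+1,\dots,y+2D\}$ and $\eta=1/(16DK)$. For $j\in J$, let $\xi_u^j$ be the largest multiple of $\lambda_u^j$ that is at most $\Lambda_u$. Put $q_u^j=\xi_u^j/\Lambda_u$. This vector lies in $(0,1]^D$ and has a coordinate equal to $1$.

Call a type $t$ \emph{heavy} for $(u,j)$ if $q_u^j(t)\ge\eta$. Call $j$ \emph{covered} at $u$ if each type that is heavy for $(u,j)$ is also heavy for some $(u,i)$ with $i\in J$ and $i>j$. A level that is not covered at $u$ is the last level of $J$ at which some type is heavy. There are at most $D$ such levels for each $u$. Since $|J|=2D$, some level $j$ is covered at every site of a set $U$ with $|U|\ge m/2$. Define
$$\Lambda_u^+=\begin{cases}\Lambda_u+K\xi_u^j,&u\in U,\\ \Lambda_u,&u\notin U.\end{cases}$$
This tuple has height at most $j$, and $\Lambda_u\le\Lambda_u^+\le(1+K)\Lambda_u$. At each site of $U$ some coordinate is multiplied by $1+K$. The first term of $\Phi$ therefore increases by at least $\frac m{2D}\log(1+K)$.

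It remains to bound the increase of $\log Z$. We have
$$\frac{Z(\Lambda)}{Z(\Lambda^+)}=\E_{\Lambda^+}\prod_{u\in U}\big(1+Kq_u^j(t_u)\big)^{-1}.$$
Let $Y=Y(F)$ count the sites $u\in U$ at which $t_u$ is heavy for $(u,j)$. Jensen's inequality gives
\begin{equation}\label{eq:cost}
\log\frac{Z(\Lambda^+)}{Z(\Lambda)}\le\E_{\Lambda^+}\sum_{u\in U}\log\big(1+Kq_u^j(t_u)\big)\le mK\eta+\log(1+K)\,\E_{\Lambda^+}Y.
\end{equation}
Because $j$ is covered on $U$,
$$Y\le\frac1\eta\sum_{i\in J,\ i>j}\ \sum_uq_u^i(t_u).$$
For each $i>j$ in $J$ we have $\xi_u^i\le\Lambda_u^+$, so Lemma \ref{lem:rare} applies to $\Lambda^+$ and the level $i$. It yields
$$\E_{\Lambda^+}\sum_uq_u^i(t_u)\le(1+K)\,\E_{\Lambda^+}\sum_u\frac{\xi_u^i(t_u)}{\Lambda_u^+(t_u)}\le2(1+K)\le4K.$$
Thus $\E_{\Lambda^+}Y\le16DK\cdot2D\cdot4K=128D^2K^2\le m/(8D)$. Also $mK\eta=m/(16D)\le\frac m{8D}\log(1+K)$. The right side of \eqref{eq:cost} is therefore at most $\frac m{4D}\log(1+K)$, and the lemma follows.
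\end{proof}

\begin{theorem}\label{thm:select}
Every correct selection system with $m\ge2^{20}D^6$ and $\ell\ge2D$ has
$$B\ge m^{\ell/(128D^2)}.$$
\end{theorem}
\begin{proof}
Let $\Lambda$ have height at most $\ell$. Any two coordinates of $\Lambda_u$ have ratio at most $B$, since this holds for each $\lambda_u^j$. If $\bar\Lambda_u$ is the geometric mean of these coordinates, then
$$\Phi(\Lambda)=-\log\sum_Fb(F)\prod_u\frac{\Lambda_u(t_u)}{\bar\Lambda_u},$$
and each ratio lies in $[1/B,B]$. So all these values of $\Phi$ lie in one interval of length $2m\log B$.

Start from $\Lambda_u=\lambda_u^0$ and apply Lemma \ref{lem:step} repeatedly with $K=m^{1/4}$, as the hypothesis on $m$ allows. We can do so $\lfloor\ell/(2D)\rfloor\ge\ell/(4D)$ times. Hence
$$2m\log B\ge\frac\ell{4D}\cdot\frac m{4D}\cdot\frac{\log m}4,$$
which is the claim.
\end{proof}

\subsection{From Gossip to a Killed Walk}
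Write $L=I-P$. For $\gamma>0$, let
$$R=\gamma(\gamma I+L)^{-1}=\sum_{n\ge0}\delta(1-\delta)^nP^n,\qquad\text{where }\delta=\frac\gamma{1+\gamma}.$$
Consider a walk that follows $P$ and is killed with probability $\delta$ before each step. Then $R(o,j)$ is the probability that the walk started at $o$ dies at $j$. We write $\|\cdot\|$ for the maximum norm and for the matrix norm that it induces.

\begin{lemma}\label{lem:kill}
If $\tau_o\le H<\infty$ and $\gamma=\epsilon/H^2$, then $(RV)_o\ge V^*-2\epsilon$ for every $V\in[0,1]^N$. The same holds if $\tau_o$ is defined with $P^n$ in place of $W_n$.
\end{lemma}
\begin{proof}
Induction in \eqref{eq:W} gives $\|W_n\|\le n-1$. Put $\omega_1=1$ and $\omega_n=\omega_{n-1}/(1+\gamma-1/n)$ for $n\ge2$. These numbers are positive and eventually decay geometrically, so the series below converge. Rewrite \eqref{eq:W} as
$$W_{n+1}-\big(1-\tfrac1n\big)W_n+LW_n=\tfrac1nI.$$
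Multiplying by $\omega_n$ and summing over $n\ge1$ gives
$$(\gamma I+L)\sum_{n\ge2}\omega_nW_n=\Big(\sum_{n\ge1}\frac{\omega_n}n\Big)I.$$
Applying both sides to $\one$ shows that the scalar on the right equals $\gamma\sum_{n\ge2}\omega_n$. Hence
$$R=\sum_{n\ge2}\bar\omega_nW_n,\qquad\bar\omega_n=\omega_n\Big/\sum_{j\ge2}\omega_j.$$
Since $\omega_{j+1}\ge\omega_j/(1+\gamma)$, we have $\sum_{j\ge n}\omega_j\ge\omega_n/\gamma$, and so $\bar\omega_n\le\gamma$. The error $V^*-(W_nV)_o$ is always at most $n$, and it is at most $\epsilon$ for $n\ge H$. Therefore
$$V^*-(RV)_o\le\epsilon+\gamma\sum_{n<H}n\le2\epsilon.$$
For the version with $P^n$, use the geometric series for $R$. Its terms with $n<\tau_o$ have total weight at most $H\delta\le\epsilon$, and each has error at most $1$.
\end{proof}

\subsection{The Settling Time}
An \emph{$(r,k)$-cell} is a set of vertices that contains $\mathscr N_r(v)$ for some vertex $v$, called its centre, and has at most $k$ edges to the rest of $G$.

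\begin{theorem}\label{thm:cells}
For every integer $k\ge1$ there are $m_0$ and $\epsilon_0>0$, depending only on $k$, with the following property. Suppose that $G$ contains $m+1$ disjoint $(r,k)$-cells, where $m\ge m_0$, and that $\epsilon\le\epsilon_0$. Then under Assumptions 1 and 2, every rule of radius $r$ and every agent $o$ satisfy
$$\tau_o\ge m^{\alpha_k/\epsilon},\qquad\alpha_k=\frac1{2^{13}\,k\,(k+1)^{2k}}.$$
The same bound holds with $P^n$ in place of $W_n$ in \eqref{eq:tau}.
\end{theorem}
\begin{proof}
Put $D=(k+1)^k$ and $m_0=2^{20}D^6$. Choose $\epsilon_0\le1/(16D)$ so small that $8(k+1)/\epsilon\le2^{2\alpha_k/\epsilon}$ for all $\epsilon\le\epsilon_0$. Let $\ell=\lfloor1/(8\epsilon)\rfloor$, so that $\ell\ge2D$ and $\ell\ge1/(16\epsilon)$. We may assume that $H=\tau_o$ is finite. Take $\gamma=\epsilon/H^2$ and $\delta=\gamma/(1+\gamma)$.

\emph{The inputs.} Keep $m$ cells $C_1,\dots,C_m$ that do not contain $o$. For $x\in\{0,\dots,\ell\}^m$, give the centre of $C_u$ the excess $x_u/\ell$, and give all other vertices excess $0$. By Assumption 2, the rows of $P$ in $C_u$ depend only on $x_u$. The rows outside these cells do not depend on $x$.

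Start the killed walk at $o$. Declare $u$ the winner if the walk dies in $C_u$, and declare $1$ the winner if it dies outside the cells. If the winner does not have the largest level, then the walk died at a vertex with excess at most $V^*-1/\ell$. By Lemma \ref{lem:kill} and Markov's inequality, this has probability at most $2\epsilon\ell\le1/4$.

\emph{Removing the interiors of the cells.} Let $\partial C_u$ be the set of vertices of $C_u$ with a neighbour outside $C_u$. Introduce absorbing states $\dagger_1,\dots,\dagger_m$. Let $O_u$ consist of $\dagger_u$ and the vertices outside $C_u$ that have a neighbour in $C_u$. Then $|\partial C_u|\le k$ and $|O_u|\le k+1$.

Let $\Omega$ consist of the vertices outside the cells together with all the sets $\partial C_u$. Define a chain $Q_x$ on $\Omega\cup\{\dagger_1,\dots,\dagger_m\}$ as follows.
\begin{itemize}
\item From a vertex $i$ outside the cells, go to $\dagger_1$ with probability $\delta$ and to $j$ with probability $(1-\delta)P(i,j)$.
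\item From $i\in\partial C_u$, run the killed walk until it dies or leaves $C_u$. Go to $\dagger_u$ in the first case, and to the vertex reached in the second.
\end{itemize}
A row in $\partial C_u$ is supported on $O_u$ and depends only on $x_u$. By the strong Markov property, the index of the absorbing state reached from $o$ has the law of the winner. Each step of $Q_x$ ends in absorption with probability at least $\delta$.

\emph{Removing small probabilities.} Define $\tilde Q_x$ by replacing each row $i\in\partial C_u$ with
$$\tilde Q_x(i,\cdot)=\big(1-\tfrac\delta4\big)Q_x(i,\cdot)+\tfrac\delta4\,\mathrm{Uniform}(O_u).$$
Couple the two chains until the uniform component is first used. This happens before absorption with probability at most $\sum_{n\ge0}(1-\delta)^n\delta/4=1/4$. So under $\tilde Q_x$ the winner has the largest level with probability at least $1/2$.

\emph{The selection system.} For a forest $F$ on $\Omega$, let $b(F)$ be the product of $\tilde Q_x(i,F(i))$ over the vertices $i$ outside the cells. It does not depend on $x$. Let $\mathcal F$ be the set of forests with $b(F)>0$ and $F(\partial C_u)\subseteq O_u$ for all $u$. These are exactly the forests of positive weight under $\tilde Q_x$, and there is at least one, since every vertex can point directly to an absorbing state.

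Let $\rho(F)$ be the index of the absorbing state to which $F$ leads from $o$. Let the type $t_u(F)$ be the restriction of $F$ to $\partial C_u$. There are at most $D$ maps $t:\partial C_u\to O_u$, and for each we set
$$\lambda_u^{x_u}(t)=\prod_{i\in\partial C_u}\tilde Q_x(i,t(i))\ \in\ \Big[\Big(\frac\delta{4(k+1)}\Big)^k,\ 1\Big].$$
If there are fewer than $D$ such maps, add unused types with value $1$. By \eqref{eq:forest}, this is a correct selection system with range $B=(4(k+1)/\delta)^k$.

Since $1/\delta\le2H^2/\epsilon$, Theorem \ref{thm:select} gives
$$\frac{8(k+1)H^2}\epsilon\ \ge\ B^{1/k}\ \ge\ m^{\ell/(128kD^2)}\ \ge\ m^{4\alpha_k/\epsilon}.$$
By the choice of $\epsilon_0$, it follows that $H^2\ge m^{2\alpha_k/\epsilon}$.
\end{proof}

\begin{remark}\normalfont
The version with $P^n$ is a lower bound on mixing. Suppose that every $P_V$ has a stationary distribution $\mu_V$ with $\langle\mu_V,V\rangle\ge V^*-\epsilon/2$. Then the time to come within $\epsilon/2$ of $\mu_V$ in total variation, maximised over $V$, obeys the same bound. The obstruction is therefore not caused by the step size $1/n$.
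\end{remark}

\section{Tightness of the Lower Bound}
We now bound the settling time from above and match Theorem \ref{thm:cells} in two settings.

\subsection{A Technical Result on Lazy Gossip}
\begin{lemma}\label{lem:upper}
Suppose that $P(i,i)\ge1/2$ for all $i$, and that some vertex $s$ is reached from every vertex in expected time at most $h$, where $h\ge1$. Let $\mu$ be the stationary distribution. Then for $n\ge2$ the matrix $W_n$ is stochastic and
$$\big\|W_nV-\langle\mu,V\rangle\one\big\|\le2h/n.$$
In particular, if a rule satisfies these hypotheses and $\langle\mu,V\rangle\ge V^*-\epsilon/2$ for every $V$, with the same $h$, then $\tau\le5h/\epsilon$.
\end{lemma}
\begin{proof}
For $n\ge2$ the matrix $P-I/n$ is nonnegative, so $W_n$ is stochastic. Let $S_n=I-nLW_n$. Then \eqref{eq:W} reads $W_{n+1}=(1-1/n)W_n+S_n/n$, and substitution gives
$$S_2=I-2L,\qquad S_{n+1}=\frac1{n^2}I+\Big(1-\frac1{n^2}\Big)\Big(I-\frac n{n-1}L\Big)S_n\quad(n\ge2).$$
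The matrix $I-aL$ is stochastic for $0\le a\le2$. Hence $S_n$ is stochastic for all $n\ge2$, and $\|LW_n\|\le2/n$.

The stationary distribution is unique and has $\mu(s)>0$. Let $f(i)$ be the expected sum of $V-\langle\mu,V\rangle$ along the chain started at $i$, over the times before it first reaches $s$. Then $\|f\|\le h$. First-step analysis gives $Lf=V-\langle\mu,V\rangle\one$ away from $s$. The identity also holds at $s$, because both sides have $\mu$-average zero. Since $W_n$ is a polynomial in $P$,
$$W_nV-\langle\mu,V\rangle\one=W_nLf=LW_nf,$$
which has norm at most $2h/n$. The last assertion follows from $\lceil4h/\epsilon\rceil\le5h/\epsilon$.
\end{proof}

\subsection{Bounded-Degree Networks}
\begin{theorem}\label{thm:main}
For all integers $\Delta\ge2$ and $r\ge1$ there are $\alpha,\epsilon_0>0$ and $N_0$ with the following property. Let $G$ be any connected graph with $N\ge N_0$ vertices and maximum degree at most $\Delta$, and let $\epsilon\le\epsilon_0$. Under Assumptions 1 and 2:
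\begin{enumerate}
\item[(a)] every rule of radius $r$ has $\tau_o\ge N^{\alpha/\epsilon}$ for every agent $o$;
\item[(b)] lazy Metropolis-Hastings at temperature $T=\epsilon/(4\log N)$ has $\tau\le N^{5/\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Each ball of radius $2r$ has at most $\Delta^{2r+1}$ vertices. A greedy choice therefore gives at least $N/\Delta^{2r+1}$ vertices at pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint $(r,k)$-cells with $k=\Delta^{r+1}$. For large $N$, Theorem \ref{thm:cells} applies with $m\ge\sqrt N$, and we can take $\alpha=\alpha_k/2$.

(b) The degrees sum to at most $N^2$, so \eqref{eq:gibbs} gives $\langle\mu,V\rangle\ge V^*-\epsilon/2$. For adjacent $i$ and $j$, the lazy chain has
$$\mu(j)P(j,i)=\frac{e^{\min(V_i,V_j)/T}}{2\sum_v\deg(v)e^{V_v/T}}\ge\frac1{2N^2e^{1/T}}.$$
The mean return time to $j$ is $1/\mu(j)$, and it is at least $P(j,i)$ times the mean hitting time of $j$ from $i$. That hitting time is thus at most $2N^2e^{1/T}$. Adding along a path, we may take $h=2N^{3+4/\epsilon}$ in Lemma \ref{lem:upper}. This gives $\tau\le10N^{3+4/\epsilon}/\epsilon$, which is at most $N^{5/\epsilon}$ for $\epsilon\le1/10$.
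\end{proof}

\subsection{Rings with a Large Viewing Radius}
\begin{theorem}\label{thm:ring}
There are absolute constants $\alpha,\epsilon_0>0$ and $M_0$ with the following property. Let $G$ be the cycle on $N$ vertices, let $r\ge1$, and suppose that $M=\lceil N/(r+1)\rceil\ge M_0$ and $\epsilon\le\epsilon_0$. Under Assumptions 1 and 2, the least settling time $\tau^*$ of a rule of radius $r$ satisfies
$$M^{\alpha/\epsilon}\le\tau^*\le40\,(N/\epsilon)^2M^{4/\epsilon}.$$
\end{theorem}
\begin{proof}
The cycle contains $\lfloor N/(2r+1)\rfloor\ge(M-3)/2$ disjoint arcs of $2r+1$ vertices, and these are $(r,2)$-cells. For large $M$, Theorem \ref{thm:cells} gives the lower bound with $\alpha=\alpha_2/2$.

For the upper bound, cut the cycle into $M$ arcs of at most $r+1$ vertices. Every vertex sees its whole arc, so it knows whether it is the \emph{leader}, the first vertex of the arc with the largest excess there. Let $T=\epsilon/(4\log M)$. Put $\theta_i=(8N/\epsilon)e^{V_i/T}$ for leaders and $\theta_i=2$ for the other vertices. From $i$, move clockwise with probability $1/\theta_i$, and otherwise stay.

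The stationary distribution is proportional to $\theta$, so the non-leaders have total mass at most $\epsilon/4$. Applying \eqref{eq:gibbs} to the leaders gives $\langle\mu,V\rangle\ge V^*-\epsilon/2$. All mean hitting times are at most $\sum_i\theta_i\le(8N^2/\epsilon)M^{4/\epsilon}$. Now apply Lemma \ref{lem:upper}.
\end{proof}

\section{An Algorithm with a Smaller Exponent}
Theorem \ref{thm:main} leaves room for a constant factor in the exponent. We show that such a factor can be gained. For $M\ge4$ and $d\ge1$, let $G_{M,d}$ consist of cliques $A_1,\dots,A_M$ of size $d$, with every vertex of $A_a$ joined to every vertex of $A_{a+1}$ (indices modulo $M$). This graph has $N=Md$ vertices and is regular of degree $3d-1$.

We describe the gossip matrix as a walk around the ring. Split $[0,1]$ into $d$ equal intervals, called classes. The position of the walk inside a clique records the highest class it has met, so exponential holding times are needed only to compare values within one class. Rare resets erase a record that is too high. The use of rare transitions to make the most of a finite memory goes back to Hellman and Cover \cite{HC}.

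\begin{algorithm}[ht]
\caption{A rule of radius one on $G_{M,d}$}\label{alg:fast}
\textbf{Parameters}
$$T=\frac\epsilon{4\log M},\qquad\theta_0=\frac{12M}\epsilon,\qquad\theta_{\max}=\theta_0M^{4/(d\epsilon)},\qquad\sigma=\frac1{M\theta_{\max}}.$$
\textbf{In each clique $A_a$}
\begin{itemize}
\item Compute $X_a=\max_{i\in A_a}V_i$, its class $\kappa_a=\max\{1,\lceil dX_a\rceil\}$, and $\phi_a=X_a-(\kappa_a-1)/d\in[0,1/d]$.
\item Label the vertices $(a,1),\dots,(a,d)$ so that $(a,\kappa_a)$ has excess $X_a$. Use a fixed convention that depends only on the excesses in $A_a$.
\item Put $\theta(a,\kappa_a)=\theta_0e^{\phi_a/T}$, and $\theta(a,j)=2$ for $j\ne\kappa_a$.
\end{itemize}
\textbf{Row of the vertex $(a,j)$}
\begin{itemize}
\item Stay with probability $1-1/\theta(a,j)$. Otherwise move.
\item A move is a \emph{reset} with probability $\sigma$, and then goes to $(a+1,\kappa_{a+1})$. Any other move goes to $(a+1,\max\{j,\kappa_{a+1}\})$.
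\end{itemize}
\end{algorithm}

A row in $A_a$ uses only the excesses in $A_a\cup A_{a+1}$, so the rule has radius one. Also $2\le\theta(a,j)\le\theta_{\max}$ at every vertex.

\begin{theorem}\label{thm:fast}
Let $G=G_{M,d}$ and $\epsilon\le1/8$. Under Assumptions 1 and 2:
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:fast} has $\tau\le1440\,(M/\epsilon)^3M^{8/(d\epsilon)}$;
\item[(b)] Metropolis-Hastings, lazy or not, has $\tau\ge\sqrt\epsilon\,(N-1)^{1/(16\epsilon)}$ at every fixed temperature.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Choose $a^*$ with $X_{a^*}=V^*$. Then $\kappa^*=\kappa_{a^*}$ is the highest class present. Let $s=(a^*,\kappa^*)$. From the first reset onwards the second coordinate is at most $\kappa^*$, so every visit to $A_{a^*}$ is at $s$. The expected number of moves needed to reach $s$ is thus at most $1/\sigma+M\le2M\theta_{\max}$. Given the sequence of vertices visited, each move takes expected time at most $\theta_{\max}$. We may therefore take $h=2M\theta_{\max}^2$.

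Started at $s$, the walk is back at $s$ after exactly $M$ moves. The stationary distribution $\mu$ is proportional to the expected time spent at each vertex during this lap.

In a clique with $\kappa_a=\kappa^*$, the lap visits $(a,\kappa^*)$, which has excess $X_a$. The expected time there is $\theta_0e^{\phi_a/T}$. This is at least $\theta_0$, and across these cliques it is proportional to $e^{X_a/T}$. In any other clique the lap visits $(a,\kappa^*)\ne(a,\kappa_a)$, unless a reset has occurred during the lap. The expected time in such a clique is at most $2+M\sigma\theta_{\max}=3$.

The cliques of the second kind therefore have total mass at most $3M/\theta_0=\epsilon/4$. Applying \eqref{eq:gibbs} to those of the first kind gives $\langle\mu,V\rangle\ge V^*-\epsilon/2$. Lemma \ref{lem:upper} now yields $\tau\le10M\theta_{\max}^2/\epsilon$, which is the stated bound.

(b) Let $T>0$ now be the temperature of Metropolis-Hastings, and suppose that $\tau$ is finite. The chain is irreducible, with $\mu(i)\propto e^{V_i/T}$ because the graph is regular. Letting $H\to\infty$ in Lemma \ref{lem:kill} gives $\langle\mu,V\rangle\ge V^*-2\epsilon$ for every $V$. Give one vertex excess $4\epsilon$ and the others excess $0$. That vertex must have mass at least $1/2$, so $e^{4\epsilon/T}\ge N-1$.

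Next take distinct non-adjacent vertices $o$ and $v$. Set $V_o=1/2$, $V_v=1$ and all other excesses to $0$. The chain leaves $o$ in one step with probability
$$p\le e^{-1/(2T)}\le(N-1)^{-1/(8\epsilon)}.$$
Let $\gamma=\epsilon/\tau^2$. The killed walk dies before leaving $o$ with probability $\gamma/(\gamma+p)$. Lemma \ref{lem:kill} gives $R(o,o)\le4\epsilon\le1/2$. Hence $\gamma\le p$, which is the claim.
\end{proof}

\begin{remark}\normalfont
The matrix in Algorithm \ref{alg:fast} need not be irreducible, whereas \cite{KB} uses irreducible matrices. To obtain one, mix it with the lazy simple random walk, giving the latter weight $\zeta=\epsilon/(8h)$. The proof of Lemma \ref{lem:upper}, with the same $f$ and $\mu$, bounds the error by $2h/n+2\zeta h$. The bound in (a) at most doubles.
\end{remark}

\section{Conclusions}\label{sec:concl}
We studied the gossip iteration of \cite{KB} with fixed excesses and synchronous updates. On every large connected graph of bounded degree, and for small $\epsilon$, the best time-invariant rule of bounded radius settles in $N^{\Theta(1/\epsilon)}$ rounds. Replacing Metropolis-Hastings by another such rule gains at most a constant factor in the exponent, and on some graphs a factor proportional to the degree can be gained. We have not determined the best dependence on the degree. For radius one, the optimal constant $\alpha$ in Theorem \ref{thm:main} lies between $\exp(-O(\Delta^2\log\Delta))$ and $O(1/\Delta)$.

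A larger speed-up requires a change of mechanism or of goal. Agents that may relay the largest excess they have heard of all learn $V^*$ in a number of rounds equal to the diameter, but this lies outside Assumption 2. Our proof also does not cover rules that vary with a common clock. Finally, one may give up the min-max policy and ask only that bounds known to be feasible are approximately met. Weights based on the positive parts of the excesses, as in Blackwell's strategy \cite{Bla}, are then available. They use the known target level zero and need not satisfy \eqref{eq:tau}.

\end{document}
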